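# NEARLY QUADRATIC LOWER BOUNDS FOR GREEDY PROXIMAL SELECTION IN SPLIT SYSTEMS OF MINIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract** Several algorithms for the split system of minimization problems (SSMP) compare $N$ proximal residuals at each step and keep only the largest. We show that this rule is an obstacle to acceleration. Suppose that the Hilbert space is infinite dimensional and that a solution of norm at most $R$ exists, and put $\kappa=R/\varepsilon$. Consider any deterministic or randomized algorithm that sees only the largest residuals, with their indices and optimality gaps. For $N\ge18$ it needs, in the worst case, at least $c_N\kappa^{\beta_N}$ queries to reduce all residuals to $\varepsilon$. Here $c_N>0$, $\beta_N=2-O(\log N/N)$, and $\beta_N>1$ for $N\ge32$. For $N\ge2\log_2\kappa$ the complexity is $\Theta(\kappa^2)$, so the plain greedy iteration is optimal up to an absolute constant. In contrast, for fixed $N$, $O(\kappa)$ queries suffice if the functions are accessed cyclically, or if their optimal values are known and they are ranked by optimality gap. The latter rule also gives an algorithm for the SSMP that needs no operator norm and converges strongly to the minimum norm solution.

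**MSC:** 90C25; 90C60; 47J25

**Keywords:** Split system of minimization problems; Proximal operator; Greedy selection; Oracle complexity; Minimum norm

## 1. Introduction

Let $H$ be a real Hilbert space, and let $\Gamma_0(H)$ be the class of proper, convex, lower semicontinuous functions $H\to\mathbb R\cup\{+\infty\}$. Proximal methods minimize such functions through the following quantities. The parameter $\lambda>0$ is fixed throughout.

**Definition 1.1.** Let $f\in\Gamma_0(H)$ have a minimizer, and let $x\in H$.

(i) The proximal point of $x$ is $\operatorname{prox}_{\lambda f}x=\arg\min_y\{\lambda f(y)+\frac12\|x-y\|^2\}$.

(ii) The *residual* of $f$ at $x$ is $G_f(x)=x-\operatorname{prox}_{\lambda f}x$.

(iii) The *gap* of $f$ at $x$ is $F_f(x)=\min_y\{\lambda f(y)+\frac12\|x-y\|^2\}-\lambda\min f$.

The *split system of minimization problems* (SSMP) of Gebrie and Wangkeeree [7] asks for
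$$\bar x\in\bigcap_{i=1}^N\arg\min f_i\quad\text{with}\quad A\bar x\in\bigcap_{j=1}^M\arg\min g_j, \tag{1.1}$$
where $A:H_1\to H_2$ is a bounded linear operator between real Hilbert spaces, $f_i\in\Gamma_0(H_1)$ and $g_j\in\Gamma_0(H_2)$. We assume that its solution set $\Omega$ is nonempty, and we write $G_i=G_{f_i}$ and $F_i=F_{f_i}$.

López et al. [10] and Moudafi and Thakur [13] introduced step sizes for split problems that do not require $\|A\|$. Inertial variants followed, for example in [16]. Gebrie, Taddele and Yimer [6] proved strong convergence of a self-adaptive method to the minimum norm solution of (1.1). Their method uses the $f_i$ only through the vector
$$G_{i_x}(x),\qquad i_x\in I(x):=\arg\max_{1\le i\le N}\|G_i(x)\|, \tag{1.2}$$
which they denote by $\nabla l(x)$.

Rule (1.2) is the proximal form of the most violated constraint rule of Motzkin and Schoenberg [12]. Among the $N$ proximal steps, it picks the one with the best standard guarantee of decrease in the squared distance to a solution. It also allows one residual to be stored or transmitted instead of $N$.

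Its limits are visible already when all $g_j$ vanish. For that case we use the following settings.

**(A1)** $H_1=H$ is infinite dimensional, and $f_1,\dots,f_N$ have a common minimizer of norm at most $R$. A point $x$ is an *$\varepsilon$-solution* if $\max_i\|G_i(x)\|\le\varepsilon$. We put $\kappa=R/\varepsilon$.

**(A2)** At a query point $x$, the *greedy oracle* returns $(i,G_i(x),F_i(x))$ for every $i\in I(x)$. This contains (1.2) for any way of breaking ties.

**(A3)** An *algorithm* chooses each query as a measurable function of a random seed and the earlier answers. Its memory and computation are unrestricted, and its output counts as a query. We denote by $T(N,\kappa)$ the least $T$ for which some algorithm, on every instance, queries an $\varepsilon$-solution within $T$ steps with probability at least $1/2$. By scaling, this number depends on $R$ and $\varepsilon$ only through $\kappa$.

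Repeated greedy steps give $T(N,\kappa)\le\lceil\kappa^2\rceil$. The construction of Nemirovsky and Yudin [14] matches this bound, but it uses on the order of $\kappa^2$ half-spaces.

For fixed $N$, the known results point to linear growth in $\kappa$. If every residual is available, Nesterov's method [15] needs $O(\sqrt N\kappa)$ iterations. Prox-level methods [8] can exploit finitely many smooth pieces even when only the piece of largest value is revealed; see Zhang and Sra [18] and Lin and Zhang [9]. The lower bounds for finite sums and finite maxima in [17, 4] allow the algorithm to choose the component, so they do not measure the cost of (1.2). For coordinate descent, Lu, Freund and Mirrokni [11] obtain acceleration by supplementing a greedy update with a random one.

**Question:** For a fixed number of functions, can inertia, anchoring, self-adaptive step sizes or any other device accelerate an algorithm that uses only the largest proximal residual?

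We show that no polynomial improvement of $\kappa^2$ holds for all fixed $N$. For every $\eta>0$, a fixed number of functions forces $\Omega(\kappa^{2-\eta})$ queries. Thirty-two functions already exclude the accelerated order $\kappa$. Logarithmically many functions force $\Omega(\kappa^2)$ queries, an exponential reduction from the classical construction. To our knowledge, these are the first lower bounds for this oracle that are superlinear in $\kappa$ for fixed $N$.

The proof arranges many affine constraints in a few classes. At every reachable point, some class is violated and exposes at most one new coordinate. We then perturb the functions so that the greedy rule has to choose such a class. The indexing of the constraints is that of Fenwick's tree [5], and the final random rotation is the standard device of [17, 3].

Section 2 collects the tools, and Section 3 proves the lower bounds. Section 4 compares (1.2) with two other selection rules.

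## 2. Preliminary

We write $P_C$ for the metric projection onto a nonempty closed convex set $C$, and $d_C$ for the distance to $C$.

**Lemma 2.1.** [1, Chapter 12 and Theorem 18.15]

(i) If $f\in\Gamma_0(H)$ has a minimizer, then $F_f$ is convex and nonnegative, and its zeros are the minimizers of $f$. Moreover, $\nabla F_f=G_f$ is firmly nonexpansive, and $\|G_f\|^2\le2F_f$.

(ii) If $F:H\to\mathbb R$ is convex, has a $1$-Lipschitz gradient and attains the minimum value $0$, then $F=F_f$ for some $f\in\Gamma_0(H)$.

**Lemma 2.2.** [1] For $a>0$, let $h_{C,a}=\frac12d_C^2$ where $d_C\le a$, and $h_{C,a}=ad_C-\frac12a^2$ elsewhere. This function is the Moreau envelope of $ad_C$, so it is convex with a $1$-Lipschitz gradient. The gradient at $w$ is the nonnegative multiple of $w-P_Cw$ with norm $\min\{d_C(w),a\}$.

**Lemma 2.3.** [15, 2] Let $F$ be convex with a $1$-Lipschitz gradient and a minimizer of norm at most $R$. Started at $0$, the accelerated gradient method uses $k$ gradients to produce $x_k$ with $F(x_k)-\min F\le2R^2/(k+1)^2$.

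We also need some binary notation. For integers $0\le j<2^D$, let $b_s(j)$ be the binary digit of $j$ of weight $2^s$. Let
$$[j]_s=2^s\lfloor j/2^s\rfloor$$
be $j$ with its $s$ lowest digits erased. Thus $[j]_0=j$ and $[j]_D=0$, and $[j]_s\ne[j]_{s+1}$ exactly when $b_s(j)=1$. For $j\ge1$, let $\nu(j)$ be the least $s$ with $b_s(j)=1$, and put $\nu(0)=D$.

## 3. Main result

**Theorem 3.1.** *Assume (A1)–(A3), and let $\kappa\ge1$.*

*(i) If $N\ge18$ and $p=N-2$, then*
$$T(N,\kappa)\ge\frac12\Big(\frac{\kappa}{10^4p^2}\Big)^{\beta_N},\qquad \beta_N=\frac{2p}{p+6\log_2p}.$$
*In particular, $\beta_N>1$ for $N\ge32$, and $\beta_N=2-O(\log N/N)$.*

*(ii) If $N\ge2\log_2\kappa$, then $2^{-29}\kappa^2\le T(N,\kappa)\le\lceil\kappa^2\rceil$.*

Both lower bounds come from systems of affine inequalities with the following properties.

**Assumption 1:** Let $\rho>0$ and $\Lambda\ge1$. Let $\ell_1,\dots,\ell_n$ be affine functions on $\mathbb R^n$, and let $\{1,\dots,n\}$ be partitioned into at most $p$ nonempty classes $J_c$. Put $\mu_c(v)=\max_{j\in J_c}\ell_j(v)$.

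- **(C1)** $\ell_j(x)$ depends only on $x_1,\dots,x_j$, and the absolute values of its linear coefficients have sum at most $1$.
- **(C2)** Some $x^*\ge0$ with $\|x^*\|\le\rho$ satisfies $\ell_j(x^*)\le0$ for all $j$.
- **(C3)** Whenever $1\le m\le n$, $v\ge0$ and $v_j=0$ for all $j\ge m$, there is a class $c$ with
$$\mu_c(v)>18\Lambda\quad\text{and}\quad\ell_j(v)<\Big(1-\frac4\Lambda\Big)\mu_c(v)\ \ \text{for all } j\in J_c,\ j>m. \tag{3.1}$$

Condition (C3) says that some class is strongly violated, and that its constraints beyond $m$ are hidden behind an earlier one.

### 3.1. Two systems of inequalities

In this subsection $D\ge1$ and $n=2^D-1$. The symbols $x_0$ and $v_0$ denote a constant, not a variable.

**Lemma 3.2.** *Assumption 1 can be satisfied with $p=D$ and $\rho=1600\cdot2^{D/2}$.*

*Proof.* Put $\Lambda=5$, $a_s=720(4/3)^s$ and $x_0=a_D$. For $1\le j\le n$ let $j'=j-2^{\nu(j)}$, and define
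$$\ell_j(x)=\frac{a_{\nu(j)}}2\Big(\frac{x_{j'}}{a_{\nu(j')}}-\frac{x_j}{a_{\nu(j)}}\Big),\qquad J_s=\{j:\nu(j)=s\}.$$
Since $\nu(j')>\nu(j)$, (C1) holds. The point $x_j^*=a_{\nu(j)}$ is a zero of every $\ell_j$, and
$$\|x^*\|^2=720^2\sum_{s=0}^{D-1}2^{D-1-s}(16/9)^s\le720^2\cdot9\cdot2^{D-1}\le\rho^2 .$$
This gives (C2).

For $m,v$ as in (C3), put $X_s=v_{[m]_s}/a_{\nu([m]_s)}$. Then $X_0=0$ and $X_D=1$. Because $\sum_{s<D}\frac14(3/4)^s<1$, some $s$ satisfies
$$X_{s+1}-X_s>\tfrac14(3/4)^s.$$
For this $s$ we have $b_s(m)=1$. Hence $[m]_s\in J_s$ and $\ell_{[m]_s}(v)>90=18\Lambda$.

Let $j\in J_s$ with $j>m$. All integers in $[j',j)$ have digit $b_s=0$, so $m<j'$. Therefore $\ell_j(v)=0$, and (3.1) follows. ∎

To keep the number of classes fixed, we reuse each class at many binary scales. A constraint at a fine scale carries along terms from the coarser scales of its class. These terms cancel when it is compared with later constraints.

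**Lemma 3.3.** *Let $p\ge16$ and $r=p^{1/p}$. Assumption 1 can be satisfied with $\rho=1200\,p^2r^{3D}2^{D/2}$.*

*Proof.* Put
$$\omega=\sum_{k\ge1}r^{-kp}=\frac1{p-1},\qquad\Lambda=16pr^D,\qquad x_0=a:=1200\,p^2r^{3D}.$$
All congruences below are modulo $p$. Assign $j$ to the class of $\nu(j)$ modulo $p$, and define
$$S(j)=\{\nu(j)\}\cup\{t:\ \nu(j)<t<D,\ t\equiv\nu(j),\ b_t(j)=0\},$$
$$\ell_j(x)=\frac14\sum_{t\in S(j)}r^{-t}\big(x_{[j]_{t+1}}-x_j\big).$$
For $t\in S(j)$ we have
$$[j]_{t+1}<j\le[j]_{t+1}+2^t. \tag{3.2}$$
The absolute values of the coefficients have sum at most $(1+\omega)/2$, so (C1) holds. Condition (C2) holds with $x^*=(a,\dots,a)$.

Fix $m,v$ as in (C3), and put $X_t=v_{[m]_t}\ge0$. Then $X_0=0$ and $X_D=a$. Choose $s\in\{0,\dots,D-1\}$ so that $t=s+1$ maximizes $r^{-2t}X_t$ over $0\le t\le D$. With $Y_t=r^{-t}X_{t+1}$, maximality gives
$$X_s\le r^{-2}X_{s+1},\qquad Y_t\le r^{t-s}Y_s\ \ (0\le t<D),\qquad Y_s\ge r^{-2D}a. \tag{3.3}$$
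The last inequality follows from the second with $t=D-1$. In particular $X_s<X_{s+1}$, so $b_s(m)=1$.

Let $c$ be the class of $s$, and put
$$\Sigma=\sum_{s<t<D,\ t\equiv s,\ b_t(m)=0}Y_t,\qquad Q=\Sigma+\omega Y_s .$$
By (3.3),
$$0\le Q\le(1+2\omega)r^DY_s\le2r^DY_s. \tag{3.4}$$

The index $[m]_s$ belongs to $J_c$, and its digits in positions $t\ge s$ are those of $m$. Therefore
$$4\ell_{[m]_s}(v)\ge Y_s+\Sigma-(1+\omega)r^{-s}X_s\ge Q+\big(1-r^{-2}-2\omega\big)Y_s .$$
For $p\ge16$ we have $r^2\ge1+2(\ln p)/p\ge1+5/p$, and so
$$1-r^{-2}-2\omega\ge\frac5{p+5}-\frac2{p-1}\ge\frac1p .$$
It follows that
$$4\mu_c(v)\ge Q+Y_s/p. \tag{3.5}$$

Now let $j\in J_c$ with $j>m$, so that $v_j=0$. A term $t\in S(j)$ can contribute to $\ell_j(v)$ only if $[j]_{t+1}\le m$. In that case (3.2) gives
$$[j]_{t+1}\le m<[j]_{t+1}+2^t,$$
so $[j]_{t+1}=[m]_{t+1}$ and $b_t(m)=0$. The term then equals $Y_t/4$, and $t\ne s$. Using (3.3) for the terms with $t<s$, we obtain
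$$4\ell_j(v)\le\Sigma+\sum_{0\le t<s,\ t\equiv s}Y_t\le Q. \tag{3.6}$$
From (3.4)–(3.6),
$$\frac{\ell_j(v)}{\mu_c(v)}\le\frac Q{Q+Y_s/p}\le1-\frac1{2pr^D+1}<1-\frac4\Lambda .$$
Finally, (3.3) and (3.5) give $\mu_c(v)\ge r^{-2D}a/(4p)=300pr^D>18\Lambda$. This proves (C3). ∎

### 3.2. Forcing the greedy choice

Fix a $C^\infty$ function $\sigma:\mathbb R\to\mathbb R$ such that $0\le\sigma(b)\le|b|$, $\sigma(b)=0$ for $b\le2$, and $\sigma(b)=b$ for $b\ge3$. We apply $\sigma$ to vectors coordinatewise. The next lemma encodes an open cover in the gradient norms of convex functions.

**Lemma 3.4.** *Let $U_1,\dots,U_p$ be open sets covering a compact set $K\subset\mathbb R^n$, and let $\varrho>0$. There are smooth convex functions $\psi_1,\dots,\psi_p$ of $(y,u)\in\mathbb R^n\times\mathbb R$ with the following properties.*

*(a) $\|\nabla\psi_c\|\le\frac12$, $\nabla\psi_c$ is $1$-Lipschitz, and $|\psi_c|\le1$ on the ball $\|(y,u)\|\le\varrho$.*

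*(b) If $y_j\le1$, then $\partial\psi_c/\partial y_j=0$, and replacing $y_j$ by $0$ changes neither $\psi_c$ nor $\nabla\psi_c$.*

*(c) If $\|(y,u)\|\le\varrho$ and $\sigma(y)\in K$, then every $c$ that maximizes $\|\nabla\psi_c(y,u)\|$ satisfies $\sigma(y)\in U_c$.*

*Proof.* Choose smooth functions $\chi_c\ge0$ with compact supports in $U_c$ and with $\sum_c\chi_c=1$ on $K$. Choose a smooth compactly supported $\zeta$ with $\zeta(u)=u$ near $[-\varrho,\varrho]$. Let $\xi$ be smooth, with $\xi=0$ on $(-\infty,1]$, $\xi''>0$ on $(1,\infty)$, and $\xi',\xi''$ bounded. Put
$$\Xi(y,u)=\sqrt{1+u^2}+\sum_j\xi(y_j),\qquad q_c(y,u)=\zeta(u)\chi_c(\sigma(y)),$$
$$\psi_c=\delta\,(u+\gamma\Xi+\eta q_c).$$
The positive constants $\gamma,\eta,\delta$ will be chosen in this order. Property (b) holds for all choices.

The first and second derivatives of $\Xi$ and $q_c$ are bounded. Let $C_0$ bound their gradient norms, and choose $\gamma$ with $\gamma C_0^2<1/(4p)$.

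There is a $b\ge3$ such that all $q_c$ vanish near any point where $|u|>b$ or some $y_j>b$. At every other point, the row and column of $\nabla^2q_c$ belonging to $y_j$ vanish if $y_j\le2$. In the remaining variables, $\nabla^2\Xi$ is diagonal, with entries bounded below by a positive constant. Since $\nabla^2\Xi$ is diagonal and positive semidefinite everywhere, every $\psi_c$ is convex once $\eta\le\gamma$ is small enough. A small $\delta$ then gives (a).

Let $e$ be the unit vector in the $u$ direction. For $|u|\le\varrho$ we have $\langle e,\nabla q_c\rangle=\chi_c(\sigma(y))$. Hence
$$\delta^{-2}\|\nabla\psi_c\|^2=\|e+\gamma\nabla\Xi\|^2+2\eta\big(\chi_c(\sigma(y))+\theta_c\big),\qquad|\theta_c|\le(\gamma+\eta)C_0^2<\frac1{2p}.$$
If $\sigma(y)\in K$, some index has $\chi_c(\sigma(y))\ge1/p$. An index with $\chi_c(\sigma(y))=0$ therefore cannot be a maximizer, which proves (c). ∎

Write the points of $W=\mathbb R^n\times\mathbb R^n\times\mathbb R\times\mathbb R$ as $w=(x,y,t,u)$. We call $(x_j,y_j)$ the $j$th *block*. Let $\Pi_m$ be the projection that erases the blocks $j>m$.

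**Lemma 3.5.** *Let Assumption 1 hold, and put $\varrho=2\rho+2$. There are at most $p+1$ nonnegative convex functions $E_c$ on $W$, with $3$-Lipschitz gradients of norm at most $2$ and with a common zero of norm at most $2\rho$, that have the following property. Suppose that*
$$1\le m\le n,\qquad\|w\|\le\varrho,\qquad|x_j|,|y_j|\le1\ \ \text{for all } j\ge m. \tag{3.7}$$
*Then $\max_c\|\nabla E_c(w)\|\ge1$, and the same indices maximize $\|\nabla E_c\|$ at $w$ and at $\Pi_mw$. For each such index,*
$$E_c(w)=E_c(\Pi_mw),\qquad\nabla E_c(w)=\nabla E_c(\Pi_mw)\in\Pi_mW. \tag{3.8}$$

*Proof.* Number the classes $1,\dots,p$, decreasing $p$ if necessary.

*Step 1: the functions.* For $v\in\mathbb R^n$, let $m(v)$ be the least $m\ge1$ such that $v_j=0$ for all $j\ge m$. Let $U_c$ be the set of $v$ that satisfy (3.1) with $m=m(v)$.

For $v'$ near $v$ we have $m(v')\ge m(v)$, and the inequalities in (3.1) are strict. Thus $U_c$ is open. By (C3), these sets cover
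$$K=\{v\ge0:\ v_n=0,\ \|v\|\le\varrho\}.$$
Take $\psi_c$ from Lemma 3.4, and put
$$B=\{w:\ t=0,\ y_j\ge-1,\ |x_j-y_j|\le2\ \text{ for all } j\},$$
$$C_c=\{(x,t):\ \ell_j(x)\le\Lambda t\ \text{ for all } j\in J_c\}.$$
Let $\vartheta$ vanish on $(-\infty,1]$ and satisfy $\vartheta'(s)=\min\{1,s-1\}$ for $s\ge1$. Define
$$E_0=h_{B,2},\qquad E_c(w)=\vartheta\big(h_{C_c,1}(x,t)+\psi_c(y,u)\big)\quad(1\le c\le p).$$
These functions are convex and nonnegative. They vanish at $(x^*,x^*,0,0)$, which has norm at most $2\rho$.

The two summands inside $\vartheta$ depend on disjoint variables. Hence
$$\|\nabla E_c(w)\|^2\le1+\|\nabla\psi_c(y,u)\|^2\le\tfrac54\qquad(c\ge1), \tag{3.9}$$
and $\nabla E_c$ has Lipschitz constant at most $\frac54+1<3$. Lemma 2.2 gives the required bounds for $E_0$.

*Step 2: points far from $B$.* Assume (3.7). The set $B$ is a product over the blocks and the last two coordinates, and each block $j\ge m$ of $w$ lies in its factor. Thus (3.8) holds for $c=0$, and $d_B(w)=d_B(\Pi_mw)$.

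If $d_B(w)\ge2$, then $\|\nabla E_0\|=2$ at both points. By (3.9), $0$ is the only maximizing index, and the proof is complete in this case.

From now on let $d_B(w)<2$. Then $|t|<2$, $y_j>-3$ and $|x_j-y_j|<5$ for all $j$. Consequently $v=\sigma(y)$ satisfies
$$v\in K,\qquad m(v)\le m,\qquad\|x-v\|_\infty\le8. \tag{3.10}$$

*Step 3: a class with $v\in U_c$ is violated and depends only on early blocks.* Let $v\in U_c$. Put $\mu=\mu_c(v)>18\Lambda$ and $d=d_{C_c}(x,t)$. By (C1) and (3.10), $|\mu_c(x)-\mu|\le8$.

The distance to the most violated half-space bounds $d$ from below. The point $(x,(\mu+8)/\Lambda)\in C_c$ bounds it from above. Thus
$$4\le\frac{\mu-8-2\Lambda}{2\Lambda}\le d\le\frac\mu\Lambda+10. \tag{3.11}$$
The argument of $\vartheta$ in $E_c(w)$ is therefore at least $d-\frac12-1\ge2$. So $\vartheta'=1$ there, and $\|\nabla h_{C_c,1}(x,t)\|=1$. This gives
$$\|\nabla E_c(w)\|^2=1+\|\nabla\psi_c(y,u)\|^2. \tag{3.12}$$

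Let $(x',t')=P_{C_c}(x,t)$. By (3.10) and (3.11),
$$\|x'-v\|_\infty\le\frac\mu\Lambda+18\le\frac{2\mu}\Lambda .$$
For $j\in J_c$ with $j>m$, (3.1) now yields
$$\ell_j(x')<\mu-\frac{2\mu}\Lambda\le\mu_c(x')\le\Lambda t' .$$
These constraints are inactive at $(x',t')$. By convexity, $(x',t')$ is also the projection of $(x,t)$ onto the set defined by the constraints $j\in J_c$, $j\le m$. By (C1), that set involves only $x_1,\dots,x_m$ and $t$.

The same argument applies to $\Pi_mw$, which has the same $v$. Together with Lemma 3.4(b), this proves (3.8) for $c$.

*Step 4: the maximizing indices.* By Lemma 3.4(c), every maximizer of $\|\nabla\psi_c(y,u)\|$ satisfies $v\in U_c$, and hence (3.12). In view of (3.9), these are exactly the indices that maximize $\|\nabla E_c(w)\|$ among $c\ge1$. The maximum is at least $1$.

By Lemma 3.4(b), this set of indices and the maximum are the same at $\Pi_mw$. Each of these indices satisfies (3.8), and so does $c=0$. The lemma follows. ∎

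### 3.3. Proof of the lower bounds

**Lemma 3.6.** *If Assumption 1 holds, $N\ge p+2$ and $\kappa\ge8\rho$, then $T(N,\kappa)\ge n+1$.*

*Proof.* Put $\varrho=2\rho+2$ and $d=2n+\lceil8n^2\varrho^2\rceil$. Fix a $d$-dimensional subspace of $H$, and let $V$ be a uniformly random linear isometry from $W$ into it. Consider the following functions of $z\in H$:
$$E_c(V^*z)\ \ \text{for all } c,\qquad\text{and}\qquad\tfrac12\max\{\|z\|-2\rho,0\}^2. \tag{3.13}$$
Repeat the last function until there are $N$ in total. They have a common zero of norm at most $2\rho$.

For each function $F$ in (3.13), the function
$$z\mapsto\frac{(4\varepsilon)^2}{3}\,F\Big(\frac z{4\varepsilon}\Big)$$
has a $1$-Lipschitz gradient. By Lemma 2.1(ii), it is the gap of some $f_i\in\Gamma_0(H)$. These $f_i$ have a common minimizer of norm at most $8\rho\varepsilon\le R$. A gradient of norm at least $1$ in (3.13) becomes a residual of norm greater than $\varepsilon$. It is therefore enough to work with (3.13), and to show that each of the first $n$ queries is likely to have a gradient of norm at least $1$.

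Define a *truncated oracle* $\mathcal O_m$ as follows. It uses $E_c(\Pi_mV^*z)$ as the value of the $c$th function and $V\Pi_m\nabla E_c(\Pi_mV^*z)$ as its gradient. It ranks this function by $\|\nabla E_c(\Pi_mV^*z)\|$. It treats the last function in (3.13), and its copies, exactly. Thus $\mathcal O_m$ depends on $V$ only through the columns belonging to $t$, $u$ and the blocks $1,\dots,m$.

Call $z$ *$m$-regular* if $\|z\|>\varrho$ or if $w=V^*z$ satisfies (3.7). At such a point, $\mathcal O_m$ agrees with the greedy oracle, and some gradient has norm at least $1$. In the first case, only the last function and its copies are selected, because their gradients have norm greater than $2$. In the second case, the claim follows from Lemma 3.5.

Run a given algorithm, answering its $m$th query $z_m$ by $\mathcal O_m$. Then $z_m$ is determined by the seed and the columns belonging to $t$, $u$ and the blocks $j<m$. Conditionally on these, each remaining column $e$ is uniform on the unit sphere of a subspace of dimension $d-2m\ge d-2n$. By Chebyshev's inequality,
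$$\mathbb P\big(\|z_m\|\le\varrho,\ |\langle z_m,e\rangle|>1\big)\le\frac{\varrho^2}{d-2n}\le\frac1{8n^2}.$$
There are at most $2n^2$ pairs $(m,e)$ with $m\le n$. So, with probability at least $3/4$, every $z_m$ with $m\le n$ is $m$-regular.

On this event, induction shows that the first $n$ queries coincide with those made to the true oracle. After the rescaling, none of them is an $\varepsilon$-solution. Averaging over $V$ gives one fixed instance on which the algorithm succeeds within $n$ queries with probability at most $1/4$. ∎

*Proof of Theorem 3.1.* (i) With $r=p^{1/p}$ we have $r^{3D}2^{D/2}=2^{D/\beta_N}$. Let $D$ be the largest integer with
$$2^{D/\beta_N}\le\frac{\kappa}{10^4p^2}.$$
If $D\ge1$, Lemmas 3.3 and 3.6 give $T(N,\kappa)\ge2^D$. For $D\le0$ this inequality is trivial. The maximality of $D$ gives the stated bound. Also $p>6\log_2p$ for $p\ge30$, so $\beta_N>1$ for $N\ge32$.

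(ii) Put $D=\lfloor2\log_2\kappa\rfloor-28$. Then $D+2\le N$ and $8\cdot1600\cdot2^{D/2}\le\kappa$. Lemmas 3.2 and 3.6 give $T(N,\kappa)\ge2^D\ge2^{-29}\kappa^2$. Again this is trivial if $D\le0$.

For the upper bound, let $x_1=0$ and $x_{k+1}=x_k-G_{i_k}(x_k)$ with $i_k\in I(x_k)$. Let $\bar x$ be a common minimizer with $\|\bar x\|\le R$. Firm nonexpansiveness gives
$$\|x_{k+1}-\bar x\|^2\le\|x_k-\bar x\|^2-\max_i\|G_i(x_k)\|^2 .$$
If none of $x_1,\dots,x_T$ is an $\varepsilon$-solution, then $T\varepsilon^2<R^2$. Hence $T(N,\kappa)\le\lceil\kappa^2\rceil$. ∎

**Corollary 3.7.** *For every $\gamma>1/2$ there is an $N$ with the following property. No algorithm using the greedy oracle satisfies, with a constant $C$ and on all instances in (A1) with $N$ functions,*
$$\mathbb E\Big[\min_{k\le T}\max_i\|G_i(x_k)\|\Big]\le CR\,T^{-\gamma}\qquad\text{for all } T\ge1,$$
*where $x_k$ denotes its $k$th query.*

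*Proof.* By Markov's inequality, such a bound implies $T(N,\kappa)\le\lceil(2C\kappa)^{1/\gamma}\rceil$. If $N$ is chosen with $\beta_N>1/\gamma$, this contradicts Theorem 3.1(i) for large $\kappa$. ∎

**Remark 3.8.** **(i)** The hard instances are instances of (1.1) with $g_j=0$. The lower bounds therefore apply to the algorithm of [6], and to all its inertial, viscosity or hybrid modifications that retain (1.2) as their only access to the $f_i$. Full knowledge of $A$ and the $g_j$ does not help.

**(ii)** By Lemma 2.1, the same bounds hold for finding a common minimizer of smooth convex functions when only the largest gradient is reported.

**(iii)** Suppose that the oracle returns the $k$ largest residuals, with ties broken by index. Repeating each function $k$ times shows that the lower bounds hold with $\lfloor N/k\rfloor$ in place of $N$.

**(iv)** The proof does not rely on unfavorable tie breaking, since (A2) returns every maximizer. It does use residuals of nearly equal norm and a dimension that grows with $\kappa$. The numerical constants have not been optimized.

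## 4. Comparison with other selection rules

The loss in Theorem 3.1 is caused by the ranking in (1.2). We show this with two upper bounds, both based on known techniques.

**Proposition 4.1.** *Under (A1), an $\varepsilon$-solution can be computed from $\lceil2\sqrt N\kappa\rceil$ cyclic sweeps through $G_1,\dots,G_N$. No function values are needed.*

*Proof.* Apply Lemma 2.3 to $\bar F=\frac1N\sum_iF_i$. Each gradient costs one sweep, and
$$\|G_i(x_k)\|^2\le2N\bar F(x_k)\le\frac{4NR^2}{(k+1)^2}.\qquad∎$$

One residual per query is also enough, if the functions are ranked by gap. This requires their optimal values to be known. We treat the full problem (1.1).

Let $\Phi_1,\dots,\Phi_{N+M}$ be the functions $F_{f_i}$ and $F_{g_j}\circ A$, and put $\Phi=\max_i\Phi_i$. The gradients of the $\Phi_i$ are $G_{f_i}$ and $A^*G_{g_j}A$. They are $L$-Lipschitz for $L=\max\{1,\|A\|^2\}$.

The following algorithm is an accelerated prox-level method in the sense of Lan [8]. The idea of waiting for a smooth piece to recur comes from the work on piecewise smooth problems [18, 9].

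**Algorithm 1**

**Initialization:** Set $x_0=z=0$, $C=H_1$ and $k=1$.

**Step 1:** Set $\alpha_k=2/(k+1)$ and $S=\emptyset$.

**Step 2:** Put $y=(1-\alpha_k)x_{k-1}+\alpha_kz$. Obtain an index $i$ that maximizes $\Phi_i(y)$, together with $\Phi_i(y)$ and $\nabla\Phi_i(y)$.

**Step 3:** If $i\in S$, set $x_k=y$, increase $k$ by one and go to Step 1.

**Step 4:** Add $i$ to $S$, and replace $C$ by
$$C\cap\{w:\ \Phi_i(y)+\langle\nabla\Phi_i(y),w-y\rangle\le0\}.$$
Set $z=P_C(0)$ and go to Step 2.

**Theorem 4.2.** *Let $\hat x=P_\Omega(0)$. Each iteration of Algorithm 1 uses at most $N+M+1$ queries, and*
$$\max_{i,j}\big\{\|G_{f_i}(x_k)\|,\ \|G_{g_j}(Ax_k)\|\big\}\le\frac{2\max\{1,\|A\|\}\,\|\hat x\|}{k}.$$
*Moreover, $x_k$ converges strongly to $\hat x$.*

*Proof.* An index must recur within $N+M+1$ queries. By convexity, $\Omega\subset C$ at all times. Hence $\|z\|\le\|\hat x\|$, and by induction $\|x_k\|\le\|\hat x\|$.

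The sets $C$ decrease. If $z'$ is a later value of $z$, the characterization of the projection therefore gives
$$\|z'-z\|^2\le\|z'\|^2-\|z\|^2.$$

In iteration $k$, let the repeated index $i$ occur first at $y=(1-\alpha_k)x_{k-1}+\alpha_kz$ and then at $x_k=(1-\alpha_k)x_{k-1}+\alpha_kz'$. Let $\tau$ be the tangent affine function of $\Phi_i$ at $y$. Then $\tau(x_{k-1})\le\Phi(x_{k-1})$ and $\tau(z')\le0$. Consequently,
$$\Phi(x_k)=\Phi_i(x_k)\le\tau(x_k)+\frac L2\|x_k-y\|^2\le(1-\alpha_k)\Phi(x_{k-1})+\frac{L\alpha_k^2}2\big(\|z'\|^2-\|z\|^2\big).$$
Multiply by $k(k+1)$ and sum over the iterations. Since $\|z\|$ never decreases, we obtain
$$k(k+1)\Phi(x_k)\le2L\|\hat x\|^2.$$
Lemma 2.1(i) now gives the residual bound.

The function $\Phi$ is continuous and convex, hence weakly lower semicontinuous. Every weak cluster point of $\{x_k\}$ therefore lies in $\Omega$ and has norm at most $\|\hat x\|$, so it equals $\hat x$. Thus $x_k\rightharpoonup\hat x$. Together with $\|x_k\|\le\|\hat x\|$, this gives strong convergence. ∎

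**Remark 4.3.** If $f_i$ is the indicator function of a closed convex set, then $F_i=\frac12\|G_i\|^2$. For such functions the two rankings coincide, and the greedy oracle admits $O(N\kappa)$ queries. The obstruction in Theorem 3.1 thus appears in passing from feasibility problems to minimization problems.

Table 1. Worst-case number of queries under (A1). Each query returns one residual, apart from ties.

| Selection rule | Fixed $N\ge32$ | $N=\lceil2\log_2\kappa\rceil$ |
|---|---|---|
| Largest residual | $\Omega(\kappa^{\beta_N})$, where $\beta_N>1$ and $\beta_N\to2$ | $\Theta(\kappa^2)$ |
| Cyclic | $O(\kappa)$ | $O(\kappa\log^{3/2}\kappa)$ |
| Largest gap | $O(\kappa)$ | $O(\kappa\log\kappa)$ |
| Largest residual, indicator functions only | $O(\kappa)$ | $O(\kappa\log\kappa)$ |

## Conclusions

In infinite dimension, keeping only the largest proximal residual costs a polynomial factor compared with cyclic selection, once there are at least 32 functions. The exponent of the worst-case complexity tends to $2$ as their number grows. With $N\ge2\log_2\kappa$ functions, no algorithm using this rule improves on the plain greedy iteration by more than an absolute constant. Acceleration is recovered by keeping all residuals or, when the optimal values are known, by ranking the functions by gap.

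We have not determined the exact exponent of $T(N,\kappa)$ for any fixed $N\ge2$. In particular, our results leave open whether the order $\kappa$ can be attained with two functions.
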